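\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\man}{\mathcal{M}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\dtd}{dtd}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{The steerable graph Laplacian\\ determines the orientations in cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection images of a molecule form a manifold diffeomorphic to $\SO$, and the steerable graph Laplacian of Landa and Shkolnisky converges to a Laplacian on this manifold. Its metric depends on the unknown molecule, and graph Laplacians have so far given exact orientations only in problems with a single unknown angle. We show that for a generic molecule the limit of the steerable graph Laplacian determines all three angles of every image, up to a global rotation and one common in-plane angle. Any open set of viewing directions suffices. Their density may be an unknown member of a parametric family, and it may be arbitrary if two differently filtered Laplacians are given. For uniform viewing directions, the determination is H\"older stable. The reason is a conservation law: every metric induced by projection images is divergence-free in the true parametrization, and generically in no other admissible one. We characterize these metrics, construct exceptional molecules for which uniqueness fails, and show that the local theorem is false for rotationally-invariant distances. Finally, we give an explicit procedure that recovers the orientations from the steerable affinities at any fixed bandwidth.
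\end{abstract}

\section{Introduction}
In single-particle cryo-electron microscopy (cryo-EM), one observes tomographic projections of a molecule in unknown orientations. For a molecule without degeneracies, the clean images form a manifold $\man$ diffeomorphic to $\SO$, which is closed under in-plane rotations. Landa and Shkolnisky~\cite{LS} introduced the \textit{steerable graph Laplacian} for such datasets. It is built from the affinities
\begin{equation}
W_{i,j}(\vartheta,\varphi)=\exp\{-\Vert x_i^\vartheta-x_j^\varphi\Vert^2/\varepsilon\}, \label{eq:W}
\end{equation}
where $x_i^\vartheta$ is the $i$'th image rotated by $\vartheta$. They proved that it converges to a weighted Laplace-Beltrami operator on $\man$, and used its eigenfunctions for de-noising. They also stressed that their construction retains the geometry of $\man$, which a rotationally-invariant distance does not.

In this work we ask what this geometry contains. \textit{Does the limit of the steerable graph Laplacian determine the orientations of the images?} The limit records only the sampling density, the in-plane rotations, and the distances between infinitesimally close images. These distances are distorted by the molecule, which is itself unknown, so one might expect the answer to be negative.

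With one unknown angle, the corresponding question is well understood. The projections of a planar object form a closed curve, the graph Laplacian orders them, and a uniform distribution of angles turns the order into a parametrization~\cite{CSSS,SW2D}. This approach was recently adapted to helical molecules~\cite{SHREC}. It does not extend to three dimensions, since the sphere has an infinite-dimensional group of area-preserving maps. The closest work in three dimensions is that of Giannakis, Schwander and Ourmazd~\cite{GSO}. They split the induced metric into a homogeneous part and an object-dependent residual, and fit rotation matrices to nine Laplacian eigenfunctions. This is an approximation, whose accuracy depends on the residual. Other works analyze a model in which neighbours and alignments follow the round geometry of the sphere~\cite{HS}, or train a network to correct the distances~\cite{BDD}. Recent theory identifies the limits of group-invariant graph Laplacians~\cite{VH} and studies the recovery of a metric and a density from such operators~\cite{Pal}. Our question begins once the metric and the density are known.

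Orientations can of course be found from the images themselves, by common lines~\cite{vH} or by their infinitesimal version~\cite{ERSS}, for which uniqueness is studied in~\cite{ES}. These methods compare Fourier values along lines. A graph Laplacian has no access to such values. To our knowledge, no exact identifiability result from distances alone was available in three dimensions.

We obtain four results. First, we show that the metric of $\man$ satisfies three linear differential equations which do not involve the molecule, and that apart from evenness and a positivity condition there are no other constraints. Second, we use these equations to answer our question affirmatively for generic molecules, with a stability estimate. Third, we show that the theorem fails without genericity, and that its local form fails for the rotationally-invariant distance. Fourth, we give an explicit inversion which uses the affinities~\eqref{eq:W} at all relative angles. The proof of the main theorem uses differential elimination~\cite{Kolchin}, a tool applied to the identifiability of ordinary differential equations in~\cite{LG}.

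Section~\ref{sec:main} describes the model and states the first three results, and Section~\ref{sec:explicit} presents the explicit inversion. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

\section{Setting and main results}\label{sec:main}

\subsection{The setting}
By a \textit{molecule} we mean a real tempered distribution $V$ on $\R^3$ whose Fourier transform $\hat V$ is smooth. Thus $\hat V(-\xi)=\overline{\hat V(\xi)}$. The true molecule belongs to the space $\mathcal V$ of finite signed measures supported in the unit ball, so its Fourier transform is analytic. Competing molecules are not restricted in this way. A \textit{weight} is a continuous, compactly supported function $w\geq0$ on $[0,\infty)$ which is not identically zero. It is the squared modulus of a radial filter, and accounts for the contrast transfer function and the bandlimit.

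Let $R\in\SO$ have columns $R_1,R_2,R_3$. Its viewing direction is $n=\pi(R)=R_3$. In polar Fourier coordinates, its image is
\begin{equation}
I_R(r,\alpha)=\hat V(r\cos\alpha\,R_1+r\sin\alpha\,R_2),\qquad \Vert I\Vert^2=\int_0^\infty\!\!\int_0^{2\pi}|I(r,\alpha)|^2\,w(r)\,r\,d\alpha\,dr .
\end{equation}
Write $[\omega]$ for the matrix of $z\mapsto\omega\times z$, and put $R^\alpha=Re^{\alpha[e_3]}$. Replacing $R$ with $R^\alpha$ rotates the image in its plane. Hence the tensor
\begin{equation}
g_V(X,Y)=\operatorname{Re}\langle XI,YI\rangle
\end{equation}
on $\SO$, where $XI$ is the derivative of $R\mapsto I_R$ along $X$, is \textit{invariant}, meaning that it is preserved by all maps $R\mapsto R^\alpha$.

Suppose that $R\mapsto I_R$ is an embedding, as in~\cite{LS}, and that the viewing directions have a smooth positive density $p$. The limit of the normalized steerable graph Laplacian found in~\cite[Section 2.3]{LS} is
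\begin{equation}
\tilde\Delta f=\Delta_{g_V}f-2\,g_V(\nabla\log\tilde p,\nabla f),\qquad \tilde p\;d\mathrm{vol}_{g_V}\propto p(n)\,dR, \label{eq:limit}
\end{equation}
where $dR$ is the Haar measure. We take this operator, together with the in-plane rotations, as our data. Its second-order part gives $g_V$, and its first-order part then gives $\tilde p$ up to a constant. These objects are given on the abstract manifold $\man$, and the unknown is the labelling of the points of $\man$ by rotations.

\begin{defn}
Let $U\subset\Sp$ be open and connected. A \textit{reassignment} over $U$ is a local diffeomorphism $\psi:\pi^{-1}(U)\to\SO$ with $\psi(R^\alpha)=\psi(R)^\alpha$. We denote by $\phi:U\to\Sp$ the induced map of viewing directions. A reassignment is \textit{rigid} if $\psi(R)=QR^{\alpha}$ for a fixed $Q\in\SO$ and a fixed $\alpha$.
\end{defn}

Rigid reassignments cannot be detected from distances, as they rotate the molecule and turn all images by one angle. A reassignment carries the operator~\eqref{eq:limit} of $(V,p)$ to that of $(V',p')$ exactly when
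\begin{equation}
\psi^*g_{V'}=g_V\qquad\text{and}\qquad (p'\circ\phi)\Jac\phi=\lambda\,p\quad\text{for a constant }\lambda, \label{eq:same}
\end{equation}
where $\Jac\phi$ is the signed Jacobian on the sphere. Our question is whether~\eqref{eq:same} forces $\psi$ to be rigid. In this form, it does not require $R\mapsto I_R$ to be an embedding.

\begin{defn}\label{def:generic}
A property holds for a \textit{generic} molecule if it holds for all $V\in\mathcal V$ with $\Pi(V)\neq0$, where $\Pi$ is not identically zero and is a polynomial in finitely many real quadratic forms in $V$, each continuous in some $C^k$ norm of $\hat V$ on a ball.
\end{defn}

\begin{remark}\label{rem:generic}
On any ball, the Fourier transform of any molecule is a $C^k$ limit of polynomials with the same conjugate symmetry. These are the transforms of real combinations of derivatives of a point mass at the origin. By mollifying, or by taking finite differences, we see that if $\Pi$ is non-zero at some molecule, then it is non-zero at a smooth function supported in the unit ball, and also at a finite sum of point masses there. Hence a generic property holds on an open dense subset of $L^2$ of the ball. By analyticity, it also holds for almost every choice of positions and masses of $A$ atoms, once $A$ is large enough. A common radial shape of the atoms can be absorbed into $w$.
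\end{remark}

\subsection{The metrics induced by projection images}
Let $E_j(R)=R[e_j]$. The fields $E_1,E_2$ tilt the viewing direction, and $E_3$ generates in-plane rotations. Let $\theta$ be the one-form with $\theta(E_3)=1$ and $\theta(E_1)=\theta(E_2)=0$. Then $-d\theta$ is the pull-back of the area form of $\Sp$. We denote the round metric of $\Sp$ by $\gamma$, and omit pull-backs by $\pi$, so that $\theta^2+\gamma$ is the bi-invariant metric. Products of one-forms are symmetrized. Every invariant symmetric tensor can be written uniquely as
\begin{equation}
g=a\,\theta^2+2\,\theta\,b+c, \label{eq:abc}
\end{equation}
where $a$ is a function, $b$ is a one-form, and $c$ is a symmetric tensor on $\Sp$. Alternatively, $g$ is described by a symmetric $3\times3$ matrix $G(n)$, through
\begin{equation}
\omega^TG(n)\,\omega=g(X_\omega,X_\omega),\qquad X_\omega(R)=[\omega]R .
\end{equation}
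We extend $G$ to $\R^3\setminus\{0\}$ to be homogeneous of degree $-1$. We call $g$ \textit{even} if $G(-n)=G(n)$, and we call a tensor on $\Sp$ even if the antipodal map preserves it.

\begin{thm}\label{thm:range}
Fix a weight. For a smooth, invariant and even symmetric tensor $g$, the following are equivalent.
\begin{enumerate}
\item[(i)] The rows of $G$ are divergence-free: $\dive G=0$.
\item[(ii)] In positively oriented orthonormal frames of the round sphere,
\begin{equation}
2b_l=\nabla_1c_{2l}-\nabla_2c_{1l}\quad(l=1,2),\qquad a=c_{11}+c_{22}+\nabla_1b_2-\nabla_2b_1. \label{eq:law}
\end{equation}
\item[(iii)] There is a smooth even symmetric tensor $h$ on $\Sp$, necessarily unique, such that
\begin{equation}
\omega^TG(n)\,\omega=\int_{u\in\Sp,\ u\perp n}h_u(\omega\times u,\omega\times u)\,du. \label{eq:funk}
\end{equation}
\end{enumerate}
For every molecule $V$, the tensor $g_V$ is even and satisfies these conditions, and its tensor $h=h_V$ is positive semi-definite. Conversely, if $h$ is positive definite, then $g=g_V$ for a Schwartz function $V$. Every smooth even $c$ belongs to exactly one even solution of~\eqref{eq:law}.
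\end{thm}
We prove this in Appendix~\ref{app:range}. Thus, three of the six components of the metric are free, and the other three are obtained from them by differentiation.

\begin{remark}
Integrating~\eqref{eq:law} shows that the mean of $a$ equals the mean of $c_{11}+c_{22}$. Therefore, for tomographic projections, the homogeneous part of the metric considered in~\cite{GSO} is always a multiple of $2\theta^2+\gamma$. In particular, $g_V$ is never the bi-invariant metric.
\end{remark}

\subsection{Identifying the orientations from the limit operator}
We call a family $\mathcal P$ of smooth positive functions on open subsets of $\Sp$ \textit{parametric} if, in a fixed stereographic coordinate $y$, all of its members satisfy one equation
\begin{equation}
\mathcal E\big(y,(\partial^Jp)_{|J|\leq k}\big)=0, \label{eq:param}
\end{equation}
where $\mathcal E$ is a non-zero real polynomial. An example is the family of positive functions $\sum_{j=1}^Lu_je^{v_j}$, where $u_j,v_j$ are polynomials of degree at most $L$ on $\Sp$. Indeed, all their derivatives are rational functions of a fixed finite list of quantities ($y$, the coefficients, and the $L$ exponentials), so they obey a common polynomial relation. This example covers the uniform density, bandlimited densities, and finite mixtures of von Mises--Fisher or Bingham densities, with all parameters unknown.

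\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] Fix a weight and a parametric family $\mathcal P$. A generic molecule $V$ has the following property. If a reassignment $\psi$ over any $U$ satisfies~\eqref{eq:same} for some molecule $V'$ and some $p,p'\in\mathcal P$, then $\psi$ is rigid.
\item[(b)] Fix two non-proportional weights, and let $g_V^1,g_V^2$ be the corresponding tensors. A generic molecule $V$ has the following property. If a reassignment $\psi$ over any $U$ satisfies $\psi^*g^i_{V'}=g^i_V$ for $i=1,2$ and some molecule $V'$, then $\psi$ is rigid.
\end{enumerate}
In both parts, the weights used for $V'$ may differ from those used for $V$.
\end{thm}
We prove this in Appendix~\ref{app:main}. Part (b) concerns two Laplacians computed from the same images after two different radial filters, and assumes nothing about the density. Neither part requires the filters to be known. Since $U$ is arbitrary, missing views cause no loss of identifiability.

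The proof makes the following count rigorous. A molecule supplies three free functions of two variables, namely the entries of $c$. A reassignment also has three, and the density condition removes one of them. If $\psi$ is not rigid, then $g$ must satisfy~\eqref{eq:law} in two different parametrizations. We show that this leaves at most two free functions for $\psi$ and $c$ together. Hence $c$ satisfies a non-trivial polynomial differential equation, which a generic molecule violates.

The same argument gives stability, which we state for uniform viewing directions.

\begin{thm}\label{thm:stab}
There is an integer $K$ such that, for any fixed weight and a generic molecule $V$, there is $\nu>0$ with the following property. For every $\Lambda$ there is $C$ such that
\begin{equation}
\min_{Q,\alpha}\ \max_R\ \Vert\psi(R)-QR^\alpha\Vert\leq C\left(\Vert\psi^*g_{V'}-g_V\Vert_{C^0}+\Vert\Jac\phi-1\Vert_{C^0}\right)^\nu
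\end{equation}
for all molecules $V'$ and reassignments $\psi$ over $\Sp$ with $\Vert g_{V'}\Vert_{C^K}+\Vert\psi\Vert_{C^K}\leq\Lambda$.
\end{thm}
We prove this in Appendix~\ref{app:stab}.

\subsection{Toy example: two molecules with the same limit}
Genericity cannot be removed from Theorem~\ref{thm:main}(a). Let $s$ be the longitude of $n$, let $t=n_3$, and let $\beta$ be the third Euler angle, so that $\theta=d\beta+t\,ds$. Consider
\begin{equation}
g_\tau=2\theta^2+\gamma+\tau\left[(5t^2-1)\,\theta\,dt+2t(1-t^2)\,ds\,dt\right],\qquad
\psi_\tau(R)=e^{\tau t^2[e_3]}\,R^{\,\tau(t^3-3t)/6}. \label{eq:toy}
\end{equation}
The reassignment $\psi_\tau$ turns the circle of viewing directions at height $t$ by the angle $\tau t^2$. It preserves the uniform distribution, and it is not rigid for $\tau\neq0$.

\begin{prop}\label{prop:toy}
We have $\psi_\tau^*g_{-\tau}=g_\tau$. For any weight and all small $|\tau|$, there is a smooth $V_\tau\in\mathcal V$ with $g_{V_\tau}=g_\tau$, for which $R\mapsto I_R$ is an embedding.
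\end{prop}
We prove this in Appendix~\ref{app:neg}. Note that these metrics are arbitrarily close to the homogeneous one.

\subsection{Comparison with the rotationally-invariant distance}
A graph Laplacian built from the distance $\min_\alpha\Vert x_i-x_j^\alpha\Vert$ converges to an operator on the sphere of viewing directions. This operator is determined by the sampling distribution and by the quotient metric~\cite{VH}, which in the notation of~\eqref{eq:abc} is $\bar g=c-b^2/a$. On a small set of views, these data leave an infinite-dimensional ambiguity.

\begin{prop}\label{prop:rid}
Let $V\in\mathcal V$ have positive definite $h_V$, and let $n_0$ be a point where the one-form $b$ of $g_V$ is non-zero. Let $\phi_\tau$ be the flow of any analytic vector field near $n_0$. There is a neighbourhood $U$ of $n_0$ such that, for all small $|\tau|$, some Schwartz molecule $V'$ satisfies $\phi_\tau^*\bar g_{V'}=\bar g_V$ on $U$.
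\end{prop}
We prove this in Appendix~\ref{app:neg}. The hypotheses are open conditions on $V$, and the molecules $V_\tau$ with small $\tau\neq0$ satisfy them. The flow may be chosen to preserve area. Hence there is a non-empty open set of molecules for which a small patch of uniformly distributed views is identified by the steerable graph Laplacian, but not by the Laplacian of the rotationally-invariant distance.

\section{Explicit inversion of the steerable affinities}\label{sec:explicit}
The limit $\varepsilon\to0$ retains only nearly aligned pairs of images. At a fixed $\varepsilon$, the affinities~\eqref{eq:W} also compare neighbouring views at all other relative angles, and this information leads to a direct inversion. Write $I_R(r,\alpha)=\sum_mI_R^{(m)}(r)e^{\imath m\alpha}$, and let $\kappa^{(m)}(R,R')=\langle I_R^{(m)},I_{R'}^{(m)}\rangle$, with the inner product linear in its first argument. These kernels correspond to the numbers $c^{(m)}_{i,j}$ computed in~\cite[Section 3]{LS}. For $m\neq0$ they can be read off the Fourier series of $\log W$, because
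\begin{equation}
\Vert I_R-I_{R'^{\alpha}}\Vert^2=\Vert I_R\Vert^2+\Vert I_{R'}\Vert^2-2\sum_m\kappa^{(m)}(R,R')\,e^{-\imath m\alpha}. \label{eq:kappa}
\end{equation}
The following steps can be carried out in any local coordinates on $\man$.
\begin{enumerate}
\item On the complexified tangent space, form the Hermitian forms
\[
N_m(Z)=Z_R\,\bar Z_{R'}\,\kappa^{(m)}(R,R')\big|_{R'=R}=\Vert ZI^{(m)}\Vert^2,\qquad H_k=N_{1+k}-N_{1-k}\quad(k\geq2).
\]
\item Find $Z\neq0$ with $H_k(Z)=0$ for all $k\geq 2$. These equations are linear in the $3\times3$ matrix $ZZ^*$.
\item Let $\hat\theta$ be the real one-form with $\hat\theta(Z)=0$ and $\hat\theta(E_3)=1$. Rescale $Z$ so that $d\hat\theta(Z,\bar Z)=2\imath$.
\item Return the metric for which $\operatorname{Re}Z$, $\operatorname{Im}Z$ and $E_3$ are orthonormal.
\end{enumerate}

\begin{thm}\label{thm:explicit}
For every molecule, $Z=E_1+\imath E_2$ solves the equations of step 2. For a generic molecule, the linear system of step 2 has a one-dimensional solution space on an open dense subset of $\SO$. There, $\hat\theta=\theta$, and the procedure returns the bi-invariant metric $\theta^2+\gamma$. For such a molecule, any reassignment that preserves the distances~\eqref{eq:kappa} between nearby views, at all angles $\alpha$, is rigid.
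\end{thm}
We prove this in Appendix~\ref{app:explicit}. No assumption on the density is involved. The eigenfunctions of the returned metric are exactly the Wigner $D$-functions, which are only approximated in~\cite{GSO}.

\section{Conclusions and discussion}\label{sec:discussion}
The distortion that a molecule induces on $\SO$ obeys the conservation law~\eqref{eq:law}, and generically this law identifies the true parametrization. It couples the tilts to the in-plane rotations, so it can be tested only by a construction that keeps both. This gives a precise sense in which the steerable graph Laplacian retains more than a rotationally-invariant distance.

Our results concern clean, centered images of a single conformation, in the limit of infinitely many images. The proof of Theorem~\ref{thm:main} does not provide a practical algorithm, the exponent in Theorem~\ref{thm:stab} is not explicit, and we have not analyzed the procedure of Section~\ref{sec:explicit} under noise. Two identifiability questions remain open. One is whether a single limit operator on all of $\man$ suffices when the density is arbitrary. The other concerns vector diffusion maps~\cite{VDM}, which retain $\bar g$ and the alignment form $\theta+b/a$, but not $a$. In both cases there are as many unknown functions as equations, and our argument does not apply.

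\begin{appendices}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}
\paragraph{(i)$\Leftrightarrow$(ii).} Put $E_j^\flat=g(E_j,\cdot)$, and consider the one-form
\[
\mathsf Dg=\mathcal L_{E_1}E_2^\flat-\mathcal L_{E_2}E_1^\flat-E_3^\flat .
\]
The fields $X_\omega$ commute with the $E_j$, and $E_j^\flat(X_\omega)=\omega^TGR_j$. We have $E_1R_2=n$, $E_2R_1=-n$, $E_1n=-R_2$ and $E_2n=R_1$. Homogeneity gives $\partial_nG=-G$. Therefore
\[
(\mathsf Dg)(X_\omega)=\omega^T\left[-(\partial_{R_2}G)R_2-(\partial_{R_1}G)R_1+Gn\right]=-\omega^T\dive G .
\]
On the other hand, put $g_{jl}=g(E_j,E_l)$. The relation $[E_1,E_2]=E_3$ and its cyclic permutations give
\[
(\mathsf Dg)(E_l)=E_1g_{2l}-E_2g_{1l}-2g_{3l}\quad(l=1,2),\qquad
(\mathsf Dg)(E_3)=E_1g_{23}-E_2g_{13}+g_{11}+g_{22}-g_{33}.
\]
The fields $E_1,E_2$ project to the positively oriented orthonormal frame $(-R_2,R_1)$, and their flows transport this frame in parallel along great circles. Hence they act on the components of $b$ and $c$ as covariant derivatives, and $\mathsf Dg=0$ is~\eqref{eq:law}.

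\paragraph{(i)$\Leftrightarrow$(iii).} Integration over great circles, known as the Funk transform, is an automorphism of the space of smooth even functions on $\Sp$~\cite{Helgason}. Hence there is a unique smooth even symmetric matrix field $T$ with
\[
G(z)=\int_{\Sp}\delta(z\cdot u)\,T(u)\,du,\qquad\text{and then}\qquad \dive G(z)=\int_{\Sp}\delta'(z\cdot u)\,T(u)u\,du .
\]
The field $T(u)u$ is odd. By the Funk--Hecke formula, the kernel $\delta'$ multiplies spherical harmonics of odd degree $l$ by $-2\pi P_l'(0)\neq0$, where $P_l$ is the Legendre polynomial. Thus $\dive G=0$ if and only if $T(u)u=0$. This is the condition for $\omega^TT(u)\omega$ to have the form $h_u(\omega\times u,\omega\times u)$.

\paragraph{The remaining claims.} Put $F_r(u)=\hat V(ru)$. Along $X_\omega$, a point $u$ of the great circle $n^\perp$ moves with velocity $\omega\times u$. Hence $g_V$ satisfies~\eqref{eq:funk} with
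\begin{equation}
h_V=\operatorname{Re}\int_0^\infty dF_r\otimes d\bar F_r\;w(r)\,r\,dr, \label{eq:hV}
\end{equation}
which is even and positive semi-definite. If $h$ is even and positive definite, then Nash's embedding theorem~\cite{Nash} for the projective plane gives $h=\sum_jdf_j^2$, with finitely many smooth, real, even $f_j$. Take $\hat V(ru)=\sum_j\chi_j(r)f_j(u)$, with real $\chi_j\in C_c^\infty(0,\infty)$ orthonormal in $L^2(wr\,dr)$. Then $h_V=h$.

Finally, $g$ is even exactly when it is preserved by $R\mapsto R\operatorname{diag}(1,-1,-1)$. This map covers the antipodal map and reverses $\theta$, so the condition is that $a,c$ are even and $b$ is odd. The antipodal map reverses orientation, so for an even $c$ the quantities $b,a$ defined by~\eqref{eq:law} have these parities. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We treat both parts together. The number of weights is $r=1$ in part (a) and $r=2$ in part (b).

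\subsection{The conservation law in two parametrizations}
In a chart $y$ of $\Sp$, write the area form as $\rho\,dy_1\wedge dy_2$, and let $\Gamma$ denote the Christoffel symbols of $\gamma$. Summing over repeated indices, \eqref{eq:law} states that the expressions
\begin{align}
e_0&=\partial_1b_2-\partial_2b_1+\rho\,(\gamma^{jl}c_{jl}-a), \label{eq:e0}\\
e_l&=\partial_1c_{2l}-\partial_2c_{1l}-\Gamma^m_{1l}c_{2m}+\Gamma^m_{2l}c_{1m}-2\rho\,b_l\qquad(l=1,2) \label{eq:el}
\end{align}
vanish. This is valid in charts of either orientation, with $\rho$ signed. From now on, $y$ is a positively oriented stereographic coordinate, and the fibre coordinate $\beta$ is chosen so that
\[
\rho=\frac{4}{(1+|y|^2)^2},\qquad\gamma=\rho\,(dy_1^2+dy_2^2),\qquad\theta=d\beta+A,\qquad A=\frac{2(y_2\,dy_1-y_1\,dy_2)}{1+|y|^2}.
\]
Away from the pole of the chart and its preimages, a reassignment is locally $\psi(y,\beta)=(\phi(y),\beta+f(y))$. Put
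\[
\gamma'=\phi^*\gamma,\qquad\rho'=\rho(\phi)\det D\phi,\qquad\eta=\psi^*\theta-\theta=df+\phi^*A-A,\qquad S=\Gamma'-\Gamma,
\]
where $\Gamma'$ belongs to $\gamma'$. These are rational functions of $y$ and of the derivatives of $\phi,f$. They satisfy the identities
\begin{equation}
\partial_1\eta_2-\partial_2\eta_1=\rho-\rho',\qquad S^m_{ml}=\frac{\partial_l\rho'}{\rho'}-\frac{\partial_l\rho}{\rho},\qquad\operatorname{Ric}(\Gamma)=\gamma,\qquad\operatorname{Ric}(\Gamma')=\gamma'. \label{eq:ident}
\end{equation}
If we decompose $g$ as in~\eqref{eq:abc} with $\theta+\eta$ in place of $\theta$, its components are $a$ and
\[
b'=b-a\eta,\qquad c'_{jl}=c_{jl}-\eta_jb_l-b_j\eta_l+a\,\eta_j\eta_l .
\]
Let $e_0',e_1',e_2'$ be~\eqref{eq:e0}--\eqref{eq:el} formed from $\gamma',\rho',\Gamma',a,b',c'$. They are linear in $g$. By Theorem~\ref{thm:range}, they vanish whenever $g=\psi^*g_{V'}$, whatever the weight of $V'$.

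The conditions on the densities can be written in terms of $p$ and $q=p'\circ\phi$ as
\begin{equation}
\mathcal E(y,(\partial^Jp))=0,\qquad\mathcal E(\phi,(\partial'^Jq))=0,\qquad\partial_1\lambda=\partial_2\lambda=0, \label{eq:dens}
\end{equation}
where $\lambda=q\rho'/(p\rho)$ and $\partial'_j=\sum_i(D\phi^{-1})_{ij}\partial_i$. Our goal is the hypothesis of the next lemma.

\begin{lem}\label{lem:rigid}
A reassignment with $\eta=0$ and $\gamma'=\gamma$ is rigid.
\end{lem}
\begin{proof}
By~\eqref{eq:ident}, $\phi$ is an orientation-preserving local isometry. As $U$ is connected, $\phi$ is the restriction of a rotation $Q$. Then $Q^{-1}\psi(R)=R^{f(n)}$ for a circle-valued function $f$, and $df=\eta=0$.
\end{proof}

\subsection{Counting free functions}
We work with fields of characteristic zero that carry two commuting derivations. We write $F\langle z\rangle$ for the field generated over $F$ by a tuple $z$ and all its derivatives. The tuple is \textit{differentially independent} if all these derivatives are algebraically independent over $F$. The differential transcendence degree $\dtd(z/F)$ is the largest size of a differentially independent subtuple. It depends only on the extension $F\langle z\rangle/F$, and it is additive in towers~\cite[Chapter II]{Kolchin}.

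Assign an integer $s_i$ to each $z_i$, and give $\partial^Jz_i$ the order $|J|+s_i$, in the manner of Douglis and Nirenberg. The \textit{symbol} of a homogeneous linear differential equation is obtained by keeping its terms of highest order and replacing $\partial^J$ with $k^J$, where $k=(k_1,k_2)$ are indeterminates. We use the following standard bound.

\begin{lem}\label{lem:symbol}
Suppose that $z$ satisfies homogeneous linear differential equations over $F$, whose symbols have a $d$-dimensional common kernel over $F(k)$. Then $\dtd(z/F)\leq d$.
\end{lem}
\begin{proof}
Let $M_N$ be the $F$-span of the derivatives of order at most $N$. Then $\bigoplus_NM_N/M_{N-1}$ is a graded $F[k]$-module generated by the $z_i$, and the symbols are relations in it. Its rank is therefore at most $d$, so $\dim M_N\leq dN^2/2+O(N)$. A differentially independent subtuple of size $d+1$ would give $\dim M_N\geq(d+1)N^2/2-O(N)$.
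\end{proof}

Let $F_0=\R(y_1,y_2)$. In the next two lemmas, all unknowns are elements of a differential field containing $F_0$, in which $1+\phi_1^2+\phi_2^2$, $\det D\phi$, $p$ and $q$ are non-zero. The identities~\eqref{eq:ident} remain valid there, since they are rational.

\begin{lem}\label{lem:dens}
The equations~\eqref{eq:dens} imply that $\dtd(\phi/F_0)\leq1$.
\end{lem}
\begin{proof}
Suppose that $\phi_1,\phi_2$ are differentially independent over $F_0$. Since $\dtd(p,\lambda/F_0)=0$, they remain so over $F_1=F_0\langle p,\lambda\rangle$. Let $L_N=F_1(\partial^J\phi:|J|\leq N)$. We claim that the elements $\partial'^Jq$ with $|J|=N$ lie in $L_{N+1}$ and are algebraically independent over $L_N$.

For $N=0$, this follows from $q=\lambda p\rho/(\rho(\phi)\det D\phi)$. For $N\geq1$, these elements are obtained from the elements $\partial^J\det D\phi$, $|J|=N$, by an invertible affine map over $L_N$. The latter are affine over $L_N$ in the derivatives of $\phi$ of order $N+1$. Their linear parts in $\phi_1$ have the symbols $k^J(k_1\partial_2\phi_2-k_2\partial_1\phi_2)$, which are linearly independent. This proves the claim.

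It follows that $\phi_1$, $\phi_2$ and all the $\partial'^Jq$ are algebraically independent over $\R$. This contradicts the second equation in~\eqref{eq:dens}.
\end{proof}

\begin{lem}\label{lem:count}
Let $r$ triples $(a^i,b^i,c^i)$ satisfy $e_j=e_j'=0$ for $j=0,1,2$, with the same $\phi,f$. If $r=1$, assume~\eqref{eq:dens} as well. Suppose that either
\[
\text{(I) }\ \eta\neq0,\qquad\text{or}\qquad\text{(II) }\ \eta=0\ \text{ and }\ \det(\gamma'-\gamma)\neq0 .
\]
Then $\dtd(\phi,f,c^1,\ldots,c^r/F_0)<3r$.
\end{lem}
\begin{proof}
Put $F=F_0\langle\phi,f\rangle$. For each triple, the six equations are linear over $F$. Define
\[
v=(-k_2,k_1),\qquad\Omega=\rho\gamma^{jl}k_jk_l=k_1^2+k_2^2,\qquad\Omega'=\rho'\gamma'^{jl}k_jk_l .
\]

\textit{Case (I).} Give $a,b$ the order $0$ and $c$ the order $1$. We compute the kernel of the symbols, keeping the letters $a,b,c$ for a vector in it. The symbols of $e_1,e_2$ give $c(v,\cdot)=0$, so $c_{jl}=\mu k_jk_l$ for some $\mu\in F(k)$. The equations $e_0$, $e_0'$ and $e_l-e_l'$ have order one, as the derivatives of $c$ cancel in the last of these. Their symbols give
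\begin{gather*}
b(v)+\mu\Omega=0,\qquad b(v)-a\,\eta(v)+\mu\Omega'=0,\\
\eta(v)\,b_l+\big(b(v)-a\,\eta(v)\big)\eta_l-\mu\,k_mS^m_{jl}v^j=0\qquad(l=1,2).
\end{gather*}
Since $\eta(v)\neq0$, the value of $\mu$ determines $a$ and $b$. Hence the kernel has dimension at most one. Contracting the last equation with $v^l$ and using the first two, we obtain
\begin{equation}
\mu\,\sigma=0,\qquad\sigma=(\Omega+\Omega')\,\eta(v)+k_mS^m_{jl}v^jv^l\in F[k]. \label{eq:sigma}
\end{equation}
By Lemma~\ref{lem:symbol}, $\dtd(c^i/F)\leq1$, and $\dtd(c^i/F)=0$ if $\sigma\neq0$.

For $r=2$, the total degree is thus at most $3+1+1<6$. For $r=1$, we have $\dtd(\phi/F_0)\leq1$ by Lemma~\ref{lem:dens}, and there are three possibilities.
\begin{itemize}
\item If $\sigma\neq0$, then $\phi$, $f$ and $c$ contribute at most $1$, $1$ and $0$.
\item If $\sigma=0$ and $\Omega+\Omega'\neq0$, then~\eqref{eq:sigma} expresses $\eta(v)$ as a quotient of polynomials over $F_0\langle\phi\rangle$. Hence the components of $\eta$, and so those of $df$, lie in $F_0\langle\phi\rangle$. The contributions are at most $1$, $0$ and $1$.
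\item If $\Omega+\Omega'=0$, then $(\det D\phi)D\phi^{-T}=-D\phi$. That is, $\partial_2\phi_2=-\partial_1\phi_1$ and $\partial_2\phi_1=\partial_1\phi_2$. Both components of $\phi$ then satisfy Laplace's equation, and the contributions are at most $0$, $1$ and $1$.
\end{itemize}
In each of them, the total is at most $2<3$.

\textit{Case (II).} By~\eqref{eq:ident} we have $\rho'=\rho$, which is a non-trivial equation for $\phi$. Moreover, $df=A-\phi^*A$. Hence $\dtd(\phi,f/F_0)\leq1$. Now $b'=b$ and $c'=c$, so the differences $e_j-e_j'$ are the algebraic linear forms
\[
\ell_0(c)=\rho\,(\gamma^{jl}-\gamma'^{jl})c_{jl},\qquad\ell_l(c)=S^m_{1l}c_{2m}-S^m_{2l}c_{1m}\quad(l=1,2).
\]
It suffices to show that they have rank at least two. Then $\dtd(c^i/F)\leq1$, and the total is at most $1+r<3r$.

Write $\ell_0(k\otimes k)=B(v,v)$. The symmetric bilinear form $B$ is non-degenerate, since $\det(\gamma'-\gamma)\neq0$. Next, $\ell_l(k\otimes k)=\Sigma(v,v,\partial_l)$, where $\Sigma(X,Y,Z)=\det(X,S(Y,Z))$. This form is symmetric in $Y,Z$. It is also symmetric in $X,Y$, because $S^m_{ml}=0$ by~\eqref{eq:ident}. If the rank were one, we would have $\Sigma(X,Y,Z)=B(X,Y)\zeta(Z)$ for a linear form $\zeta$. Take $Z\neq0$ with $\zeta(Z)=0$. Symmetry gives $B(Z,Y)\zeta(X)=0$ for all $X,Y$, so $\zeta=0$ and $S=0$. The Ricci identities in~\eqref{eq:ident} then give $\gamma'=\gamma$, a contradiction.
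\end{proof}

\subsection{Eliminating the reassignment}
Let $\mathcal A$ be the ring of differential polynomials over $\R[y]$ in $\phi_1,\phi_2,f,p,q$ and the $3r$ entries of $c^1,\ldots,c^r$, with inverses of $1+|y|^2$, $1+|\phi|^2$, $\det D\phi$, $p$ and $q$ adjoined. Define $b^i,a^i\in\mathcal A$ from $c^i$ by $e_1=e_2=e_0=0$. Let $\mathcal I_1$ be the differential ideal generated by $e_0',e_1',e_2'$ for each $i$, together with the left-hand sides of~\eqref{eq:dens} if $r=1$. Let $\mathcal I_2$ be the differential ideal generated by $\mathcal I_1$, $\eta_1$ and $\eta_2$. Put
\[
D_1=\eta_1^2+\eta_2^2,\qquad D_2=\det(\gamma'-\gamma).
\]

\begin{lem}\label{lem:cert}
For $j=1,2$, there are an integer $s\geq1$ and a non-zero real polynomial $P_j$, involving only $y$ and finitely many derivatives of $c^1,\ldots,c^r$, such that $D_j^sP_j\in\mathcal I_j$.
\end{lem}
\begin{proof}
Otherwise, $\mathcal I_j$ is disjoint from the multiplicative set of all products $D_j^sP$, with $s\geq0$ and $P\neq0$ of the stated form. In a differential $\mathbb Q$-algebra, a differential ideal disjoint from a multiplicative set is contained in a prime differential ideal disjoint from that set~\cite{Kaplansky,Kolchin}. Consider the fraction field of the quotient of $\mathcal A$ by such a prime. It contains $F_0$, the generators of $\mathcal I_j$ vanish in it, and $D_j\neq0$. The $3r$ entries of $c^1,\ldots,c^r$ are differentially independent over $F_0$ in this field. This contradicts Lemma~\ref{lem:count}.
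\end{proof}

\subsection{Generic molecules and the end of the proof}
\begin{lem}\label{lem:free}
Let $w_1,\ldots,w_r$ be linearly independent weights, and fix a point $y^0$. No non-zero polynomial in the derivatives of $c^1_V,\ldots,c_V^r$ at $y^0$ vanishes for all molecules $V$.
\end{lem}
\begin{proof}
Choose radii $t_1,\ldots,t_r>0$ such that the matrix $(w_i(t_j))$ is invertible. Let $h_1,\ldots,h_r$ be even and positive definite, and write $h_j=\sum_ldf_{jl}^2$ as in Appendix~\ref{app:range}. Take $\hat V(tu)=\sum_{j,l}\chi_{jl}(t)f_{jl}(u)$, where the $\chi_{jl}$ are real bump functions with disjoint supports and $\int\chi_{jl}^2\,t\,dt=1$. As the support of each $\chi_{jl}$ shrinks to $t_j$, formula~\eqref{eq:hV} gives $h_V^i\to\sum_jw_i(t_j)h_j$ in $C^\infty$.

These limits form a convex cone that spans all $r$-tuples of even tensors. By Theorem~\ref{thm:range}, the linear map from $h$ to any finite jet of $c$ at $y^0$ is onto. The jets of the limits therefore form a convex cone with non-empty interior, and no non-zero polynomial vanishes on it.
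\end{proof}

Choose $y^0$ such that $P_1P_2$ remains a non-zero polynomial after substituting $y=y^0$. Let $\Pi(V)$ be its value on the jets of $c_V^1,\ldots,c_V^r$ at $y^0$. By Lemma~\ref{lem:free} and Remark~\ref{rem:generic}, $\Pi$ is as in Definition~\ref{def:generic}.

Let $V\in\mathcal V$ satisfy $\Pi(V)\neq0$. The tensors $c^i_V$ are analytic, so $P_1P_2$ is non-zero on an open dense subset of $\Sp$. Let $\psi$ satisfy the hypotheses of the theorem. Substituting the actual functions into $\mathcal A$, away from the pole and its discrete set of preimages, annihilates $\mathcal I_1$. By Lemma~\ref{lem:cert}, $\eta=0$ on a dense subset of $U$, and hence on $U$. The substitution therefore annihilates $\mathcal I_2$ as well, so $\det(\gamma'-\gamma)=0$ on $U$. Thus one eigenvalue of $\gamma'$ relative to $\gamma$ equals $1$. The product of the two eigenvalues is $(\rho'/\rho)^2=1$, so $\gamma'=\gamma$. Lemma~\ref{lem:rigid} completes the proof. \qed

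\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
We use Lemma~\ref{lem:cert} with $r=1$ and $\mathcal E=p-1$, take $V$ with $\Pi(V)\neq0$, and substitute $p=q=1$. Each $D_j^sP_j$ is a finite combination, with coefficients in $\mathcal A$, of derivatives of the generators of $\mathcal I_j$. Let $N\geq1$ bound the orders of all derivatives that occur, and put $K=2N+4$.

Let $\delta$ be the sum of the two norms on the right-hand side of the estimate. The left-hand side is bounded, and it vanishes for $\delta=0$, so we may assume that $\delta>0$ is small. We call a quantity \textit{small} if it is at most $C\delta^\nu$, with $\nu>0$ depending only on $V$ and $w$, and with $C$ depending also on $\Lambda$. By interpolation, a tensor that is small in $C^0$ and bounded in $C^{2N+2}$ is small in $C^{N+1}$. Since $\Jac\phi\geq1/2$, the map $\phi$ is a diffeomorphism of $\Sp$ with bounded bi-Lipschitz constant.

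Let $U_\epsilon$ be the set of $n$ such that both $n$ and $\phi(n)$ are at distance at least $\epsilon$ from the pole. On $U_\epsilon$, each element of $\mathcal A$ that occurs is at most $C\epsilon^{-M}$ for a fixed $M$, if we choose the branch of $f$ with value in $[0,2\pi)$ at the point considered. The expressions $e_j'$ are linear in $g$ and vanish at $\psi^*g_{V'}$, and $\lambda=\Jac\phi$. After increasing $M$, we therefore have
\[
|D_1^sP_1|\leq C\epsilon^{-M}\delta^{1/2}\qquad\text{on }U_\epsilon .
\]
The fields $\partial_1,\partial_2$ extend analytically to $\Sp$. Hence $P_1$, evaluated on $c_V$ and divided by a power of $1+|y|^2$, extends to a non-zero analytic function on $\Sp$. Its order of vanishing is bounded by some $M'$. By Taylor's formula, every disc of small radius $\epsilon$ contains a point where $|P_1|\geq\epsilon^{M'}/C$. Every point of $\Sp$ is within $C\epsilon$ of such a disc contained in $U_\epsilon$, and $\eta$ has a bounded Lipschitz constant. Consequently, for a fixed $M''$,
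\[
\Vert\eta\Vert_{C^0}\leq C\big(\epsilon+\epsilon^{-M''}\delta^{1/(4s)}\big).
\]
Taking $\epsilon$ to be a suitable power of $\delta$ shows that $\eta$ is small in $C^0$, and hence in $C^{N+1}$.

The same argument now applies to $\mathcal I_2$, and shows that $\det(\gamma^{-1}\gamma'-\mathrm{Id})$ is small. Since $\det(\gamma^{-1}\gamma')=1+O(\delta)$, it follows that $\gamma'-\gamma$ is small. Thus $\phi$ changes spherical distances, and hence inner products, by a small amount. Comparing with the images of an orthonormal basis, we find an orthogonal matrix $Q$ such that $\phi-Q$ is small in $C^0$, and hence in $C^1$. As $\Jac\phi>0$, we have $Q\in\SO$.

Let $O(n)$ be the shortest rotation taking $n$ to $Q^{-1}\phi(n)$. Then $O-\mathrm{Id}$ is small in $C^1$, and $Q^{-1}\psi(R)=O(n)R^{f(n)}$ for a circle-valued $f$. Pulling back $\theta$ shows that $df-\eta$ is small. Hence $f$ differs from a constant by a small amount. \qed

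\section{Proofs of Propositions~\ref{prop:toy} and~\ref{prop:rid}}\label{app:neg}
\begin{proof}[Proof of Proposition~\ref{prop:toy}]
We have $\gamma=(1-t^2)ds^2+dt^2/(1-t^2)$. Completing squares in~\eqref{eq:toy} gives
\[
g_\tau=2\left(\theta+\tfrac\tau4(5t^2-1)\,dt\right)^2+(1-t^2)(ds+\tau t\,dt)^2+m(t,\tau^2)\,dt^2
\]
for a function $m$. The map $\psi_\tau$ fixes $t$, and satisfies $\psi_\tau^*ds=ds+2\tau t\,dt$ and $\psi_\tau^*\theta=\theta+\frac\tau2(5t^2-1)dt$. Hence $\psi_\tau^*g_{-\tau}=g_\tau$.

The tensor $g_0$ satisfies~\eqref{eq:funk} with $h=\gamma/\pi$. For the bracket in~\eqref{eq:toy}, use the chart $(s,t)$. There $\rho=1$, and the non-zero Christoffel symbols are $\Gamma^2_{22}=-\Gamma^1_{12}=t/(1-t^2)$ and $\Gamma^2_{11}=t(1-t^2)$. The non-zero components of the bracket are $c_{12}=t(1-t^2)$ and $b_2=(5t^2-1)/2$. Every term of $e_0$ and $e_1$ vanishes, and
\[
e_2=-(1-3t^2)+2t^2-(5t^2-1)=0 .
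\]
Since $(1-t^2)ds=n_1dn_2-n_2dn_1$, the matrix $G$ of the bracket is an even polynomial in $n$. The inverse Funk transform preserves polynomials. Hence $g_\tau$ corresponds to $h_\tau=\gamma/\pi+\tau\sum_{i,j}\zeta_{ij}(u)\,du_i\,du_j$, with even polynomials $\zeta_{ij}$.

Let $Y_j$ run over a real orthonormal basis of spherical harmonics of degrees $1,\ldots,L$, with $L$ large. The sum $\sum_jdY_j^2$ is a positive multiple of $\gamma$, and
\[
2\zeta\,du_i\,du_j=d(\zeta u_i)\,du_j+d(\zeta u_j)\,du_i-d\zeta\,d(u_iu_j).
\]
Therefore $h_\tau=\sum M_{ij}(\tau)\,dY_i\,dY_j$, where the symmetric matrix $M(\tau)$ couples only harmonics of equal parity, and is positive definite for small $|\tau|$. Set
\[
\hat V_\tau(ru)=\sum_{Y_j\text{ even}}\chi_j(r)Y_j(u)+\imath\sum_{Y_j\text{ odd}}\chi_j(r)Y_j(u).
\]
Here $\chi_j$ is $r^{2L}$ (for even $Y_j$) or $r^{2L+1}$ (for odd $Y_j$) times the Fourier transform of a smooth, real, radial function supported in the unit ball. Each of these two classes is an infinite-dimensional subspace of $L^2(wr\,dr)$. We can thus choose the $\chi_j$ of each parity to have the corresponding block of $M(\tau)$ as their Gram matrix. Then $V_\tau$ is a sum of derivatives of the radial functions, so it is smooth and supported in the ball. It is real, and $h_{V_\tau}=h_\tau$ by~\eqref{eq:hV}.

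The function $r\mapsto\hat V_\tau(ru)$ in $L^2(wr\,dr)$ determines all the $Y_j(u)$, and hence $u$. Thus $I_R$ determines $R_1$ and $R_2$. Since $g_\tau$ is positive definite, $R\mapsto I_R$ is an embedding.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rid}]
As $h_V$ is positive definite, $a>0$. The tensor $\bar g_\tau=(\phi_\tau)_*\bar g_V$ is analytic in $(y,\tau)$ near $(n_0,0)$. Choose an analytic chart centered at $n_0$ with $b_2(n_0)\neq0$. We look for a solution of~\eqref{eq:law} of the form $b=a\zeta$, $c=\bar g_\tau+a\zeta^2$, with unknown $a$ and $\zeta=(\zeta_1,\zeta_2)$.

The equations $e_0=e_1=e_2=0$ express the $\partial_1$ derivatives of $a\zeta_2$, $a\zeta_2\zeta_1$ and $a\zeta_2^2$ analytically in terms of $y$, $\tau$, the unknowns, and their $\partial_2$ derivatives. Where $a\zeta_2\neq0$, these three products determine $(a,\zeta)$ analytically. We apply the Cauchy--Kovalevskaya theorem, with $\tau$ as an additional variable and with the values of $(a,\zeta)$ for $V$ as data on $y_1=0$. This gives an analytic solution on a neighbourhood of $(n_0,0)$. By uniqueness, its tensor $c_\tau$ equals $c_V$ at $\tau=0$.

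Multiply $c_\tau-c_V$ by a fixed cut-off function supported in a small disc and equal to one near $n_0$. Add the result and its antipodal image to $c_V$. By Theorem~\ref{thm:range}, this even tensor determines a global even solution of~\eqref{eq:law}, which coincides with the local solution near $n_0$. Its tensor $h$ tends to $h_V$ as $\tau\to0$, so it is positive definite for small $|\tau|$. Hence this solution is $g_{V'}$ for a Schwartz molecule $V'$, and $\bar g_{V'}=\bar g_\tau$ on a fixed neighbourhood of $n_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
Fix $R$, and let $u(r,\alpha)=-\imath r\,\partial_n\hat V$, evaluated on the plane $n^\perp$. We have $E_1I=r\sin\alpha\,\partial_n\hat V$ and $E_2I=-r\cos\alpha\,\partial_n\hat V$. These are the relations behind the infinitesimal common line method of~\cite{ERSS}. With $E_\pm=E_1\pm\imath E_2$, they become $E_\pm I=\pm e^{\pm\imath\alpha}u$. Hence, for $Z=z_1E_++z_2E_-+z_3E_3$,
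\begin{equation}
ZI^{(m)}=z_1u^{(m-1)}-z_2u^{(m+1)}+\imath mz_3I^{(m)}. \label{eq:ZI}
\end{equation}
Since $V$ is real, $u(r,\alpha+\pi)=\overline{u(r,\alpha)}$. Therefore $H_k(E_+)=\Vert u^{(k)}\Vert^2-\Vert u^{(-k)}\Vert^2=0$.

The Hermitian forms that vanish at $E_+$ form a real space of dimension eight. Let $\Pi(V)$ be the determinant of $H_5,H_{10},\ldots,H_{40}$ in this space, at $R=\mathrm{Id}$. We show that $\Pi$ is not identically zero. For $k=5,10,\ldots,40$, prescribe arbitrary functions $u^{(k)},u^{(k+2)},I^{(k+1)}\in C_c^\infty(0,\infty)$. Define the coefficients with the opposite indices by conjugate symmetry, and set all others to zero. These data come from the molecule $\hat V=I+\imath\xi_3u/r$, where $(r,\alpha,\xi_3)$ are cylindrical coordinates. For these $k$ we have $u^{(2-k)}=I^{(1-k)}=0$, so~\eqref{eq:ZI} gives
\[
H_k(Z)=\big\Vert z_1u^{(k)}-z_2u^{(k+2)}+\imath(k+1)z_3I^{(k+1)}\big\Vert^2-|z_1|^2\Vert u^{(k)}\Vert^2 .
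\]
The matrix of $H_k$ is thus an arbitrary Gram matrix with its first diagonal entry replaced by zero. Such matrices span the eight-dimensional space, and the eight choices are independent of each other. Hence we can make $\Pi(V)\neq0$.

Let $V\in\mathcal V$ satisfy $\Pi(V)\neq0$. The determinant is analytic in $R$, so the forms $H_k$ span the eight-dimensional space on an open dense set. There, the solutions of the linear system are the multiples of $E_+E_+^*$. Step 2 therefore gives $Z=zE_+$, and step 3 gives $\hat\theta=\theta$. Since $d\theta(E_+,E_-)=2\imath$, the normalization makes $|z|=1$, and step 4 returns $\theta^2+\gamma$.

Finally, a reassignment $\psi$ that preserves the distances in~\eqref{eq:kappa} preserves the forms $H_k$. The pull-back of $E_+$ by $\psi$ is then a common null vector of these forms. It is a multiple of $E_+$ on a dense set, and hence everywhere. It follows that $\psi$ preserves $\theta$, and by the normalization above it preserves $\gamma$. By Lemma~\ref{lem:rigid}, it is rigid. \qed

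\end{appendices}

\end{document}
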